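# On the Global Optimality of the Local Search for Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative linear quadratic regulator (iLQR) has been claimed to reach the global minimum from any initial guess whenever the dynamics are affine in the control and the cost is convex in the state and quadratic in the control. We show that this fails for arbitrarily small sampling times, and we replace it by a sharp quantitative theorem. Suppose that some continuous policy is within $\varepsilon$ of optimal on a sufficiently large ball of initial states. Then, for small sampling times, iLQR comes within $O(\sqrt\varepsilon+1/k)$ of the global minimum after $k$ iterations, from any initial guess and without knowing that policy. For most initial states, and for all of them if the policy is Lipschitz, it reaches accuracy $O(\varepsilon)$ at a linear rate. Neither controllability nor smoothness of the optimal cost is needed, and the Jacobians may be estimated from data. Conversely, the worst error of iLQR is at least the infimum of the worst errors of continuous policies. This gives a necessary and sufficient condition for convergence to the global minimum.

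## I. Introduction

A nonlinear optimal control problem can be attacked globally, by fitting a feedback law over the state space, or locally, by optimizing one trajectory and replanning when the state leaves it. Wang, Parunandi, Sharma, Goyal and Chakravorty [1] argue for the local route, with iLQR [2], [3] as the optimizer. Their Theorem 1 asserts convergence to a stationary point. Their Theorem 2 asserts that, for control-affine dynamics, this point is the global minimum.

The second assertion rests on the claim in [4] that characteristics of the Hamilton–Jacobi equation do not intersect. This is true in the joint space of states and costates, but the projections to the state space can cross. Section V-A gives a counterexample to Theorem 2 of [1]. *How far from the global minimum can iLQR stop, and when does it always get there?*

We answer by comparison with the global approach. Let $\varepsilon^*$ be the infimum, over continuous policies, of the worst suboptimality on a ball of initial states. No neural network policy with continuous activations can do better than $\varepsilon^*$. We show that the worst limiting error of iLQR lies between $\varepsilon^*$ and $C\sqrt{\varepsilon^*}$, where the upper bound uses a larger ball. For most initial states the error is $O(\varepsilon^*)$. We also give convergence rates, with constants that do not deteriorate as the time grid is refined.

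Earlier work falls into two groups, concerning the algorithm and concerning the cost landscape.

Convergence of iLQR and its relatives to stationary points is studied in [5]–[7], and with learned linearizations in [8]. The closest guarantee of global optimality is due to Roulet, Srinivasa, Fazel and Harchaoui [9]. They prove global convergence with a local quadratic rate when there is no control cost, the state costs are strongly convex, and the Jacobian of each step with respect to the control is surjective. Our results concern the setting of [1], which has a control cost and allows any degree of underactuation.

On the landscape side, [10] gives conditions under which approximately stationary trajectories are stabilizing, [11] relates local minima of trajectory optimization to those of dynamic programming, and [12] studies spurious minima caused by coarse sampling. The closest idea is due to Byrnes and Frankowska [13], who related uniqueness of optimal trajectories to the absence of shocks in continuous time; see also [14]. The qualitative principle that a smooth optimal cost makes extremals optimal is therefore classical. The new points here are the comparison with a merely continuous and merely near-optimal policy, the resulting error bounds and rates, and the converse.

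Our topological step is in the spirit of the fixed point arguments for Chebyshev sets [15]. The volume estimate uses the method of sliding paraboloids [16], and the passage from gradient inequalities to rates goes back to Polyak [17].

Section II formulates the problem. Section III proves that every nearly stationary trajectory is close to a nearly optimal one. Section IV derives the convergence theorem and its converse, and Section V gives examples.

## II. Problem Formulation

Write $h=\Delta t\le1$ for the sampling time, and let $Th\le H$. Consider

$$x_{t+1}=x_t+h\big(f_t(x_t)+g_t(x_t)u_t\big),\qquad x_0=x\in\mathbb R^{n_x},\quad u_t\in\mathbb R^{n_u},$$

$$J(x,u)=\sum_{t=0}^{T-1}h\Big(l_t(x_t)+\tfrac12u_t^\top Ru_t\Big)+c_T(x_T).$$

The optimal cost is $V(x)=\min_uJ(x,u)$, and the *error* of a pair is $E(x,u)=J(x,u)-V(x)$. We use Euclidean norms and the induced operator norms. The closed ball of radius $s$ about the origin is $B_s$. Fix $L\ge1$.

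**A1:** $R$ is positive definite. We rescale the control so that $R=I$.

**A2:** The functions $l_t,c_T$ are $C^2$, with Hessians between $0$ and $LI$. Their gradients at the origin have norm at most $L$, and we normalize their values there to zero.

**G:** The maps $f_t,g_t$ are $C^2$, with $|f_t(x)|\le L(1+|x|)$ and $|g_t(x)|\le L$. Their first two derivatives are bounded on each $B_s$ by a number $\Lambda(s)$.

A1 and A2 correspond to the assumptions of [1]. The growth condition G takes the place of their assumption A3 that the iterates remain in a compact set.

Controls carry the inner product $\langle u,v\rangle=h\sum_tu_t^\top v_t$ and its norm $\|u\|$. Put $\mathcal D_s=\{(x,u):|x|\le s,\ \|u\|\le s\}$. Let $a_t$ be the Jacobian in $x$ of $f_t(x)+g_t(x)u_t$ at $x_t$, and define

$$p_T=\nabla c_T(x_T),\quad p_t=p_{t+1}+h\big(\nabla l_t(x_t)+a_t^\top p_{t+1}\big),\quad e_t=u_t+g_t(x_t)^\top p_{t+1}.\tag{1}$$

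By the chain rule, $\nabla_xJ=p_0$ and $\nabla_uJ=e$. A pair is *stationary* if $e=0$.

A *continuous policy* on $B_r$ is a continuous map $\pi$ from initial states in $B_r$ to control sequences. Every continuous feedback law induces one. Its *loss* is $\max_{x\in B_r}E(x,\pi(x))$. We write $\varepsilon^*(r)$ for the infimum of this loss over all continuous policies.

The positive constants $C,c$ may change from line to line. They depend only on $H,L,\Lambda(\cdot)$, the radius under discussion, and the line search parameters. **They do not depend on $h$, $T$, $n_x$, $n_u$ or the policy.** A constant is *basic* if it depends only on $H$ and $L$.

**Lemma 1.** *There is a basic constant $C_0\ge1$ such that*

$$\max_t|x_t|\le C_0(1+|x|+\|u\|),\qquad \tfrac14\|u\|^2-C_0(1+|x|)\le J(x,u)\le C_0(1+|x|+\|u\|)^2.\tag{2}$$

*On $\mathcal D_s$, the functions $J$, $\nabla J$, $V$ and $E$, and the derivative of each map $(x,u)\mapsto x_t$, are bounded by $C$ and are $C$-Lipschitz. Moreover,*

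$$\|e\|^2\le C\,E(x,u).\tag{3}$$

*Proof.* We use $h\sum_t|u_t|\le\sqrt H\|u\|$ and the discrete Gronwall inequality. For nonnegative sequences, the latter says that $y_{t+1}\le(1+hb_t)y_t+hz_t$ implies $y_t\le\exp(h\sum b_i)(y_0+h\sum z_i)$.

The state bound follows from G. The cost bounds then follow because $l_t(x)$ and $c_T(x)$ lie between $-L|x|$ and $L|x|+L|x|^2/2$. In particular, minimizers exist, and comparison with the zero control gives

$$E(x,u)\le1\quad\Longrightarrow\quad\|u\|\le C(1+|x|),\tag{4}$$

with a basic constant.

On $\mathcal D_s$ we have $|a_t|\le C(1+|u_t|)$, so (1) gives $|p_t|\le C$. Let $\Delta$ denote differences between two pairs $(x,u),(\tilde x,\tilde u)\in\mathcal D_s$, and put $w_t=1+|\tilde u_t|$. Subtracting their equations gives

$$\begin{aligned}
|\Delta x_{t+1}-\Delta x_t|&\le Ch\big(w_t|\Delta x_t|+|\Delta u_t|\big),\\
|\Delta p_t-\Delta p_{t+1}|&\le Ch\big(w_t|\Delta x_t|+w_t|\Delta p_{t+1}|+|\Delta u_t|\big),\\
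|\Delta u_t-\Delta e_t|&\le C\big(|\Delta x_t|+|\Delta p_{t+1}|\big).
\end{aligned}\tag{5}$$

Apply Gronwall's inequality forward to the first line and backward to the second. Together with the third line, this shows that $(p_0,e)$ is $C$-Lipschitz. The same statement for the problem that ends at step $t$, with zero running state cost and terminal cost $v^\top x_t$, $|v|=1$, gives the claim about $x_t$.

By (4), $V$ is on $B_s$ a minimum of $C$-Lipschitz functions, so $V$ and $E$ are Lipschitz. Finally, for large $C$ the step $u-e/C$ stays in $\mathcal D_{s+1}$ and lowers $J$ by at least $\|e\|^2/(2C)$. This proves (3). ∎

## III. A Shadowing Principle

The argument has two ingredients. A pair is determined stably by its terminal state and its gradient. In addition, a continuous near-optimal policy must produce every terminal state in a ball.

**Lemma 2.** *For each $s$ there is a constant $\bar h>0$ such that, if $h\le\bar h$, any two pairs in $\mathcal D_s$ satisfy*

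$$|\Delta x_0|+\|\Delta u\|\le C\big(|\Delta x_T|+\|\Delta e\|\big),\tag{6}$$

$$\|\Delta u\|\le C\big(|\Delta x_0|+|\Delta p_0|+\|\Delta e\|\big).\tag{7}$$

*If each $g_t$ is constant in $x$ and each $f_t$ is $L$-Lipschitz, one can take $\bar h=1/(2L)$.*

*Proof.* Put $D_t=|\Delta x_t|+|\Delta p_t|$. Eliminating $\Delta u_t$ from (5) gives

$$|D_{t+1}-D_t|\le Chw_t(D_t+D_{t+1})+Ch|\Delta e_t|.$$

Since $hw_t\le h+s\sqrt h$, we have $Chw_t\le1/2$ for small $h$. Each of $D_t,D_{t+1}$ is then at most $1+4Chw_t$ times the other, plus $2Ch|\Delta e_t|$. Hence

$$\max_tD_t\le C\big(\min\{D_0,D_T\}+\|\Delta e\|\big).$$

Now use $D_T\le(1+L)|\Delta x_T|$ and the last line of (5).

In the special case, (5) can be replaced by

$$\begin{aligned}
|\Delta x_{t+1}-\Delta x_t|&\le hL\big(|\Delta x_t|+|\Delta u_t|\big),\\
|\Delta p_t-\Delta p_{t+1}|&\le hL|\Delta p_{t+1}|+Ch|\Delta x_t|,\\
|\Delta u_t-\Delta e_t|&\le L|\Delta p_{t+1}|.
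\end{aligned}$$

Going backward, bound $|\Delta x_t|$ first and then $|\Delta p_t|$. Going forward, bound $|\Delta p_{t+1}|$ first and then $|\Delta x_{t+1}|$. The only terms to be absorbed have coefficient $hL\le1/2$. ∎

**Lemma 3.** *There are basic constants $h_1>0$ and $\kappa\ge2$ with the following property. Let $h\le h_1$, $b\ge1$ and $r=\kappa b$, and let $\pi$ be a continuous policy on $B_r$ with loss at most $1$. Then every $z\in B_b$ is the terminal state of $(\tilde x,\pi(\tilde x))$ for some $\tilde x\in B_r$.*

*Proof.* Consider a trajectory of $\pi$. Its tail from step $t$ has error at most $1$ for the problem starting at $(t,x_t)$. By (2) and (4), the states and the control norm of this tail are at most a basic multiple of $1+|x_t|$. The Cauchy–Schwarz inequality then gives a basic constant $K\ge1$ such that

$$|x_j-x_t|\le K\sqrt{(j-t)h}\,(1+|x_t|),\qquad j\ge t.$$

Set $h_1=1/(4K^2)$. Divide the horizon into blocks of $\lfloor h_1/h\rfloor$ steps, the last one possibly shorter. There are at most $N=\lceil2H/h_1\rceil$ blocks. In a block starting at $t$, all states lie within $(1+|x_t|)/2$ of $x_t$, and so do the segments joining them.

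Let $Z(\theta,x)$, $0\le\theta\le T$, be the piecewise linear interpolation of the trajectory of $(x,\pi(x))$. The block estimate gives

$$1+|Z(\theta,x)|\ge2^{-N}(1+|x|).$$

Take $\kappa=2^{N+1}$. Then $|Z(\theta,x)|>b$ for all $\theta$ whenever $|x|=r$.

Thus $Z$ is a continuous homotopy from the identity to the terminal state map, and it avoids $z$ on $\partial B_r$. By homotopy invariance, $Z(T,\cdot)$ has Brouwer degree $1$ at $z$. It therefore takes the value $z$. ∎

We now fix the radii. Let $\rho\ge1$ bound the initial state and the initial guess. By (2), there is a basic multiple $s\ge\rho$ of $\rho$ such that

$$(x,u^0)\in\mathcal D_\rho,\quad J(x,u)\le J(x,u^0)\quad\Longrightarrow\quad\|u\|\le s.\tag{8}$$

Put $b=3C_0s$ and $r=\kappa b$, so that $r$ is also a basic multiple of $\rho$.

By (2) and (4), a single radius bounds $\mathcal D_s$, all pairs starting in $B_r$ with error at most $1$, and all their tails. Let $h_0(\rho)$ be the smaller of $h_1$ and the threshold of Lemma 2 for that radius. In the rest of this section, $h\le h_0(\rho)$.

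**Proposition 1.** *Let $\pi$ be a continuous policy on $B_r$ with loss at most $\varepsilon\le1$. Let $|x|\le\rho$ and $\|u\|\le s$, and put $\zeta=\sqrt\varepsilon+\|\nabla_uJ(x,u)\|$. Then some pair $(\tilde x,\tilde u)=(\tilde x,\pi(\tilde x))$ satisfies*

$$|x-\tilde x|+\|u-\tilde u\|\le C\zeta.\tag{9}$$

*Consequently,*

$$E(x,u)\le C\zeta.\tag{10}$$

*Proof.* The terminal state of $(x,u)$ lies in $B_b$. By Lemma 3, some trajectory of $\pi$ ends at the same state. Its control gradient has norm at most $C\sqrt\varepsilon$ by (3), so (6) gives (9). Since $E$ is Lipschitz, $E(x,u)\le\varepsilon+C\zeta\le C\zeta$. ∎

**Remark 1.** No modulus of continuity of $\pi$ enters this bound. The control structure is essential. For an arbitrary objective that does not depend on $x$, a constant policy is optimal, however bad the other stationary points are.

Next we improve $\zeta$ to $\zeta^2$. For $\lambda\ge1$, let $G_\lambda$ be the set of $x\in B_\rho$ for which some vector $q$ satisfies

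$$V(y)\ge V(x)+q^\top(y-x)-\tfrac\lambda2|y-x|^2\qquad\text{for all }y\in B_{3\rho}.\tag{11}$$

Using at $y$ a control that is optimal at $x$, with initial costate $p_0$, gives the opposite inequality

$$V(y)\le V(x)+p_0^\top(y-x)+K|y-x|^2.\tag{12}$$

Here $K$ is a constant, which we take large enough to be a Lipschitz constant of $V$ on $B_{3\rho}$. At a point of $G_\lambda$, the two inequalities force $q=p_0=\nabla V(x)$. In particular $|q|\le K$, and $G_\lambda$ is compact.

**Lemma 4.** *The fraction of the volume of $B_\rho$ that lies outside $G_\lambda$ is at most $4Kn_x/\lambda$.*

*Proof.* We may assume $\lambda>4K$. Define $Y(x)=x+\nabla V(x)/\lambda$ on $G_\lambda$.

Given $z\in B_{\rho-2K/\lambda}$, minimize $V(x)+\frac\lambda2|x-z|^2$ over $B_{3\rho}$. Comparison with $x=z$ shows that a minimizer has $|x-z|\le2K/\lambda$. It satisfies (11) with $q=\lambda(z-x)$, so it lies in $G_\lambda$ and $Y(x)=z$. Thus $Y$ maps $G=Y^{-1}(B_{\rho-2K/\lambda})$ onto that ball.

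Put $W(y)=V(y)/\lambda+|y|^2/2$ and $\beta=1+2K/\lambda$. For $x\in G$ and $y\in B_{3\rho}$, (11) and (12) say that

$$0\le W(y)-W(x)-Y(x)^\top(y-x)\le\tfrac\beta2|y-x|^2.$$

Let $x,\bar x\in G$, and take $y=\bar x+(Y(x)-Y(\bar x))/\beta\in B_{3\rho}$. The lower bound at $x$ and the upper bound at $\bar x$ give

$$W(\bar x)-W(x)-Y(x)^\top(\bar x-x)\ge\frac{|Y(x)-Y(\bar x)|^2}{2\beta}.$$

Adding the same inequality with $x$ and $\bar x$ exchanged shows that $Y$ is $\beta$-Lipschitz on $G$. Therefore

$$\frac{\operatorname{vol}G_\lambda}{\operatorname{vol}B_\rho}\ge\Big(\frac{1-2K/\lambda}{1+2K/\lambda}\Big)^{n_x}\ge1-\frac{4Kn_x}\lambda.\qquad∎$$

For $\lambda\ge1$, consider three situations.

**(a)** The initial state $x$ lies in $G_\lambda$.

**(b)** The policy $\pi$ is $\lambda$-Lipschitz.

**(c)** The problem is the tail of a longer one, of total duration at most $H$, that satisfies the same assumptions, and $\pi$ is a policy for the longer problem. Along each trajectory of $\pi$, the derivative $\mathcal L$ of the state at step $0$ with respect to the earlier controls satisfies $\mathcal L\mathcal L^*\succeq I/\lambda$.

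In (c), $\mathcal L\mathcal L^*$ is the controllability Gramian over the added steps, and the loss of $\pi$ is measured in the longer problem.

**Proposition 2.** *Let $\pi$ be a continuous policy on $B_r$ with loss at most $\varepsilon\le1$, and let $|x|\le\rho$ and $\|u\|\le s$. In each of the situations (a)–(c),*

$$E(x,u)\le C\lambda\big(\varepsilon+\|\nabla_uJ(x,u)\|^2\big).\tag{13}$$

*Proof.* It suffices to show $E(x,u)\le C\lambda\zeta^2$. In (a) and (b), take $(\tilde x,\tilde u)$ from Proposition 1, and put $d=\tilde x-x$ and $\tilde q=\nabla_xJ(\tilde x,\tilde u)$. If $|d|>1$, then $\zeta\ge c$ and (10) suffices. So assume $|d|\le1$. Taylor's inequality at $(\tilde x,\tilde u)$, with (3) and (9), gives

$$J(x,u)\le J(\tilde x,\tilde u)-\tilde q^\top d+C\zeta^2.\tag{14}$$

*(a)* We also have

$$V(x+2d)\le J(\tilde x+d,\tilde u)\le J(\tilde x,\tilde u)+\tilde q^\top d+C\zeta^2.$$

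Add this to (14) and use $J(\tilde x,\tilde u)\le V(x+d)+\varepsilon$ to obtain

$$J(x,u)\le2V(x+d)-V(x+2d)+C\zeta^2.$$

By (11) and (12), $2V(x+d)-V(x+2d)\le V(x)+2(K+\lambda)|d|^2$. The claim follows from (9).

*(b)* Put $q=\nabla_xJ(x,\pi(x))$. Lemma 1 gives $|q-\tilde q|\le C\lambda|d|$. Moreover,

$$J(\tilde x,\tilde u)\le J(\tilde x,\pi(x))+\varepsilon\le V(x)+2\varepsilon+q^\top d+C|d|^2.$$

Substitution in (14) gives $E(x,u)\le(q-\tilde q)^\top d+C\zeta^2\le C\lambda\zeta^2$.

*(c)* Apply Lemma 3 to the longer problem to obtain a trajectory of $\pi$ with the same terminal state as $(x,u)$. Let $\tilde v$ be its controls before step $0$, and let $(\tilde x,\tilde u)$ be its tail. The tail has error at most $\varepsilon$, so (9) and (10) follow as before.

Put $d=x-\tilde x$, and let $c_*>0$ be a small constant. If $|d|>c_*/\lambda$, then $\lambda\zeta\ge c$ and (10) suffices.

Otherwise, the controls $\tilde v+w$ lead to the state $\tilde x+\mathcal Lw+\mathcal R(w)$, where $|\mathcal R(w)|\le C\|w\|^2$ for $\|w\|\le1$. The right inverse $\mathcal L^+=\mathcal L^*(\mathcal L\mathcal L^*)^{-1}$ has norm at most $\sqrt\lambda$. For small $c_*$, the map $y\mapsto d-\mathcal R(\mathcal L^+y)$ therefore sends $B_{2|d|}$ into itself. By Brouwer's theorem it has a fixed point $y$. With $w=\mathcal L^+y$, the controls $\tilde v+w$ lead exactly to $x$, and $\|w\|\le2\sqrt\lambda|d|$.

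The sequence $(\tilde v+w,u)$ is thus within $C\sqrt\lambda\,\zeta$ of $(\tilde v,\tilde u)$. By (3) and Taylor's inequality, its error in the longer problem is at most

$$\varepsilon+C\sqrt{\varepsilon\lambda}\,\zeta+C\lambda\zeta^2\le C\lambda\zeta^2.$$

The error of its tail $(x,u)$ is no larger. ∎

## IV. Global Convergence of ILQR

### A. The Data-based Iteration

At the current pair $(x,u)$, let $\hat a_t,\hat g_t$ be estimates of the Jacobians with

$$|\hat a_t-a_t|\le\nu,\qquad|\hat g_t-g_t(x_t)|\le\nu,\qquad0\le\nu\le1.$$

They may come from simulator rollouts, as in [1]. Exact iLQR has $\nu=0$.

The *backward pass* minimizes the second order expansion of the stage and terminal costs over control increments $d$, subject to

$$\xi_0=0,\qquad\xi_{t+1}=\hat A_t\xi_t+h\hat g_td_t,\qquad\hat A_t=I+h\hat a_t.$$

The Riccati recursion returns the minimizer in the form $d_t=k_t+K_t\xi_t$. No regularization is needed under A1 and A2. The linear part of the model is $\langle\hat e,d\rangle$, where $\hat e$ is given by (1) with the estimated Jacobians.

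The *forward pass* simulates the true system from $x$ with

$$u_t^\alpha=u_t+\alpha k_t+K_t(x_t^\alpha-x_t).$$

Given $\sigma,\tau\in(0,1)$, the next iterate $u^+$ is $u^\alpha$ for the first $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that

$$J(x,u^\alpha)\le J(x,u)+\sigma\alpha\langle\hat e,d\rangle.\tag{15}$$

This is the test used in the proof of Theorem 1 of [1]. If no step passes it, we set $u^+=u$.

**Lemma 5.** *There is a constant $C_1$ such that, on $\mathcal D_s$, the iteration never increases $J$, satisfies $\|u^+-u\|\le C(\|e\|+\nu)$, and gives*

$$J(x,u^+)\le J(x,u)-c\|e\|^2\qquad\text{whenever }\|e\|\ge C_1\nu.$$

*Proof.* Gronwall's inequality gives $\|\hat e-e\|\le C\nu$, and $\max_t|\xi_t|\le C\|d\|$ for every increment $d$. The Hessian $M$ of the model therefore satisfies $I\preceq M\preceq CI$. For the minimizer $d=-M^{-1}\hat e$, we obtain

$$\langle\hat e,d\rangle\le-\|d\|^2,\qquad c\|\hat e\|\le\|d\|\le\|\hat e\|\le C.\tag{16}$$

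In particular, (15) never permits an increase.

The Riccati matrices satisfy $P_T=\nabla^2c_T$ and $0\preceq P_t\preceq h\nabla^2l_t+\hat A_t^\top P_{t+1}\hat A_t$, so $|P_t|\le C$. The gains

$$K_t=-(I+h\hat g_t^\top P_{t+1}\hat g_t)^{-1}\hat g_t^\top P_{t+1}\hat A_t$$

are then bounded by $C$, and $\|(k_t)_t\|\le C$. By G and Gronwall's inequality, $|x_t^\alpha|\le C$ and $\|u^\alpha\|\le C$ for $0\le\alpha\le1$.

Put $\eta_t=x_t^\alpha-x_t-\alpha\xi_t$, so that $\eta_0=0$ and $u_t^\alpha=u_t+\alpha d_t+K_t\eta_t$. Compare the dynamics at $(x_t^\alpha,u_t^\alpha)$ with those at $(x_t+\alpha\xi_t,u_t+\alpha d_t)$, and expand the latter about $(x_t,u_t)$. This gives

$$\begin{aligned}|\eta_{t+1}|\le{}&\big(1+Ch(1+|u_t|+|d_t|)\big)|\eta_t|\\&+Ch\alpha^2\big((1+|u_t|)|\xi_t|^2+|\xi_t||d_t|\big)+h\alpha\nu\big(|\xi_t|+|d_t|\big).\end{aligned}$$

Hence $\|u^\alpha-u-\alpha d\|\le C(\alpha^2\|d\|^2+\alpha\nu\|d\|)$. In particular $\|u^\alpha-u\|\le C\alpha\|d\|$, which proves the bound on $\|u^+-u\|$. By Lemma 1,

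$$J(x,u^\alpha)\le J(x,u)+\alpha\langle\hat e,d\rangle+C\big(\alpha^2\|d\|^2+\alpha\nu\|d\|\big).$$

If $\|e\|\ge C_1\nu$ with $C_1$ large, then (16) gives $\|d\|\ge c\|e\|\ge cC_1\nu$. The last term above is then at most $(1-\sigma)\alpha\|d\|^2$ for all $\alpha$ up to a constant $\alpha_0\in(0,1]$. All such steps pass (15). The accepted step is therefore at least $\tau\alpha_0$, and the decrease is at least $\sigma\tau\alpha_0\|d\|^2$. ∎

### B. Distance to the Global Minimum

**Theorem 1.** *Assume A1, A2 and G. Let $\rho\ge1$, let $r$ and $h_0(\rho)$ be as in Section III, and let $h\le h_0(\rho)$. Suppose that some continuous policy on $B_r$ has loss at most $\varepsilon$. Then, for every initial state $|x|\le\rho$, every initial guess $\|u^0\|\le\rho$ and every $k\ge1$, the iLQR iterates satisfy*

$$J(x,u^k)-V(x)\le C\Big(\sqrt\varepsilon+\nu+\frac1k\Big).\tag{17}$$

*In each of the situations (a)–(c), they also satisfy*

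$$J(x,u^k)-V(x)\le C\lambda(\varepsilon+\nu^2)+C\exp(-ck/\lambda).\tag{18}$$

*In particular, with no further assumption, (18) holds outside a set of initial states of relative volume at most $Cn_x/\lambda$. In that statement and in (17), one may take $\varepsilon=\varepsilon^*(r)$.*

*Proof.* By Lemma 5 and (8), the iterates remain in $\mathcal D_s$. The errors $E_k=E(x,u^k)$ are nonincreasing and bounded by $C$, so we may assume $\varepsilon\le1$. Write $e^k=\nabla_uJ(x,u^k)$.

Let $C_2$ be the constant in (10), and put $F_k=E_k-C_2(\sqrt\varepsilon+C_1\nu)$. If $F_k>0$, then $\|e^k\|\ge C_1\nu+F_k/C_2$, and Lemma 5 gives $F_{k+1}\le F_k-cF_k^2$. Thus $1/F_{k+1}\ge1/F_k+c$ as long as $F_{k+1}>0$. Since $F_k$ is nonincreasing, $F_k\le1/(ck)$ for all $k\ge1$. This proves (17).

Let $C_3$ be the constant in (13), and now put $F_k=E_k-C_3\lambda(\varepsilon+C_1^2\nu^2)$. If $F_k>0$, then $\|e^k\|^2\ge C_1^2\nu^2+F_k/(C_3\lambda)$, so $F_{k+1}\le(1-c/\lambda)F_k$. This proves (18).

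The volume bound is Lemma 4. Neither the constants nor $G_\lambda$ depend on the policy, so we may let $\varepsilon$ decrease to $\varepsilon^*(r)$. ∎

### C. A Converse and the Exact Condition

**Theorem 2.** *Assume A1, A2 and G, and let $\nu=0$. For every $\rho\ge1$, there are $x\in B_\rho$ and an initial guess $u^0$ with $J(x,u^0)\le J(x,0)$ such that*

$$J(x,u^k)-V(x)\ge\varepsilon^*(\rho)\qquad\text{for all }k.$$

*Proof.* The stationary pairs with $x\in B_\rho$ and $J(x,u)\le J(x,0)$ form a nonempty compact set. Let $\Gamma$ be the maximum of $E$ on this set. Exact iLQR does not move from a stationary pair, so it suffices to prove $\varepsilon^*(\rho)\le\Gamma$.

Define continuous policies on $B_\rho$ by

$$\pi_0=0,\qquad\pi_{j+1}(x)=\pi_j(x)-\gamma\nabla_uJ(x,\pi_j(x)).$$

For a small constant $\gamma>0$, Lemma 1 and (8) show inductively that the pairs remain in $\mathcal D_s$ and that each step lowers $J$ by at least $\gamma\|\nabla_uJ\|^2/2$. For each $x$, every limit point of $\pi_j(x)$ is therefore stationary. Hence $E(x,\pi_j(x))$ decreases to a limit that is at most $\Gamma$.

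Fix $\eta>0$. The relatively open sets $\{x\in B_\rho:E(x,\pi_j(x))<\Gamma+\eta\}$ increase with $j$ and cover $B_\rho$. By compactness, one of them equals $B_\rho$. Thus $\varepsilon^*(\rho)\le\Gamma+\eta$ for every $\eta>0$. ∎

Theorems 1 and 2 give the corrected form of Theorem 2 of [1].

**Corollary 1.** *Assume A1, A2 and G, and let $\nu=0$. Suppose that each $g_t$ is constant in $x$, that each $f_t$ is $L$-Lipschitz, and that $h\le\min\{h_1,1/(2L)\}$. The following are equivalent:*

1. *For every initial state and every initial guess, $J(x,u^k)\to V(x)$.*
2. *For every $r$, $\varepsilon^*(r)=0$.*

*When they hold, the error is $O(1/k)$. Moreover, for almost every initial state, the controls converge at a linear rate to a global minimizer from every initial guess.*

*For general $f_t,g_t$ satisfying G, statement 1 still implies statement 2, and statement 2 gives these conclusions on $\mathcal D_\rho$ whenever $h\le h_0(\rho)$.*

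*Proof.* Theorem 2 shows that 1 implies 2. Theorem 1 gives the reverse implication, with the rate $O(1/k)$, on each $\mathcal D_\rho$. In the special case, Lemma 2 makes $h_0$ independent of $\rho$.

By Lemma 4, applied to each integer radius, almost every $x$ lies in some $G_\lambda$ for every integer $\rho\ge\max\{1,|x|\}$. The same lemma applies directly when $\rho$ is fixed. For such $x$, (18) shows that $E_k$ decays geometrically. Lemma 5 and (3) give $\|u^{k+1}-u^k\|\le C\sqrt{E_k}$, so the controls converge geometrically too. ∎

**Remark 2.** If the optimal control is unique for each $x\in B_r$, it is bounded and has a closed graph. It is then continuous, and $\varepsilon^*(r)=0$. For $h\le h_0(\rho)$, uniqueness holds whenever $V$ is differentiable on $B_r$, because every optimal control has $p_0=\nabla V(x)$ and (7) applies. If $\nabla V$ is Lipschitz, (7) also places us in situation (b). Thus smoothness of $V$, which is used in Section III of [1], yields a global linear rate for every initial state in $B_\rho$.

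## V. Examples

### A. A Spurious Minimum on Every Grid

Let $T\ge2$ and $h=1/T$, and consider

$$y_{t+1}=y_t+hu_t,\qquad z_{t+1}=z_t+hy_t^3,\qquad y_0=z_0=0,$$

with $l_t=0$, $R=1$ and $c_T=4(z-1)^2$. All hypotheses of Theorem 2 of [1] hold, since the cost has compact sublevel sets.

The state $z_T$ is a homogeneous cubic in $u$, so $J=4+\frac12\|u\|^2+O(\|u\|^3)$. Thus $u=0$ is a strict local minimum with cost $4$, and iLQR started there stays there.

The constant control $v>0$ gives

$$z_T=\frac{v^3(T-1)^2}{4T^2}\ge\frac{v^3}{16}.$$

Hence some $v\le16^{1/3}$ gives $z_T=1$, at cost $v^2/2<3.2$. The error at $u=0$ exceeds $0.8$ on every grid. Modifying $y^3$ for $|y|>3$ makes G hold as well, without affecting these computations.

### B. Sharpness of the Bounds

Let $0<\omega\le\mu\le1/100$. Choose a smooth function $\chi$ with $\chi(0)=\chi'(0)=0$ and $\mu\le\chi''\le1$, such that $\chi''=\mu$ on $[-2,2]$ and $\chi''=1$ outside $[-3,3]$. Put

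$$\psi(y)=\chi(y)-\tfrac12y^2+\omega^2\big(1-\cos(y/\omega)\big).$$

Take $T$ even and $h=2/T$. During the first half of the horizon, let $y_{t+1}=y_t+hu_t$ with $z$ fixed. During the second half, let $z_{t+1}=z_t+h\psi(y_t)$ with $y$ fixed. With $l_t=0$ and $c_T=z$, the assumptions hold uniformly in $\mu,\omega,h$, and

$$J=\tfrac12\|u\|^2+z_0+\psi(y_T).$$

For a given $y=y_T$, the best control equals $y-y_0$ in the first half and zero afterwards. Up to a term independent of $y$, its cost is

$$\chi(y)-y_0y+\omega^2\big(1-\cos(y/\omega)\big).$$

The policy that steers to $\bar y=(\chi')^{-1}(y_0)$ is therefore $1/\mu$-Lipschitz and has loss at most $\varepsilon=2\omega^2$ everywhere.

Take $\rho=2$ and $|y_0|\le\mu$. For $|y-\bar y|\le1$, the derivative of the reduced cost is $\mu(y-\bar y)+\omega\sin(y/\omega)$. The interval $\omega/(4\mu)\le y-\bar y\le\omega/(2\mu)$ contains two full periods of the sine, so the derivative changes from negative to positive on it. This gives a local minimum of $J$ with error at least

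$$\frac{\omega^2}{32\mu}-2\omega^2\ge\frac{\varepsilon}{200\mu}.$$

The choice $\mu=\omega$ shows that $\sqrt\varepsilon$ in (17) cannot be improved. The initial states with $|y_0|\le\mu$ occupy a fraction of order $\mu$ of $B_2$. Hence the factor $\lambda$ multiplying $\varepsilon$ in (18) is also of the right order in (a) and (b).

Now delete the oscillating term, so that $\varepsilon=0$. The cost Hessians vanish, so $K_t=0$ and $M=I$. Each exact iLQR step multiplies $y-\bar y$ by $1-\alpha\mu$. Starting from $y=\bar y+1$, we obtain

$$E_k\ge\tfrac\mu2(1-\mu)^{2k}.$$

This matches the exponent $k/\lambda$ in (18). Taking $\mu=1/k$, with $k\ge100$, shows that the term $1/k$ in (17) is sharp.

### C. An Underactuated Class

Let $S(x)$ be skew-symmetric and $C^2$, and bounded together with its first two derivatives. Let $B$ be any matrix, possibly with a single column. Consider

$$x_{t+1}=\exp\big(hS(x_t)\big)(x_t+hBu_t),$$

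with $l_t(x)=\frac12x^\top B(I+hB^\top B)^{-1}B^\top x$ and $c_T(x)=\frac12|x|^2$. The assumptions hold uniformly in $h$.

The matrix exponential is orthogonal, so the dynamic programming recursion gives $V(x)=\frac12|x|^2$. By Remark 2, exact iLQR converges linearly to the global minimum from every point of $\mathcal D_\rho$ once $h\le h_0(\rho)$. No smallness of $S$ and no rank condition on $B$ is required.

## VI. Conclusion

Control-affine dynamics and convex costs do not make iLQR globally optimal. For small sampling times, its worst error is governed by the best accuracy that a continuous policy can achieve uniformly over initial states. Whenever a continuous global parametrization can be uniformly near-optimal, the local search is near-optimal from every initial guess, with the rates of Theorem 1. Whenever no such parametrization exists, the local search fails from some initial state and guess.

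The comparison concerns worst-case loss, so a policy that is good only on average does not suffice. The constants also depend on the physical horizon $H$, and the Gronwall estimates used here grow rapidly with it. Their optimal dependence on $H$ is not determined here.

## References

[1] R. Wang, K. S. Parunandi, A. Sharma, R. Goyal and S. Chakravorty, "On the search for feedback in reinforcement learning," arXiv:2002.09478.

[2] W. Li and E. Todorov, "Iterative linear quadratic regulator design for nonlinear biological movement systems," *Proc. ICINCO*, 2004.

[3] Y. Tassa, T. Erez and E. Todorov, "Synthesis and stabilization of complex behaviors through online trajectory optimization," *Proc. IROS*, 2012.

[4] M. N. G. Mohamed, S. Chakravorty, R. Goyal and R. Wang, "On the feedback law in stochastic optimal nonlinear control," arXiv:2004.01041.

[5] V. Roulet, S. Srinivasa, D. Drusvyatskiy and Z. Harchaoui, "Iterative linearized control: Stable algorithms and complexity guarantees," arXiv:1908.07615.

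[6] Abhijeet and S. Chakravorty, "A sequential quadratic programming perspective on optimal control," arXiv:2605.25318.

[7] M. Xu and I. Shames, "Global convergence of a line-search filter differential dynamic programming method," arXiv:2606.01487.

[8] D. Pfrommer, M. Simchowitz, T. Westenbroek, N. Matni and S. Tu, "The power of learned locally linear models for nonlinear policy optimization," arXiv:2305.09619.

[9] V. Roulet, S. Srinivasa, M. Fazel and Z. Harchaoui, "On global and local convergence of iterative linear quadratic optimization algorithms for discrete time nonlinear control," arXiv:2204.02322.

[10] T. Westenbroek, M. Simchowitz, M. I. Jordan and S. S. Sastry, "On the stability of nonlinear receding horizon control: A geometric perspective," *Proc. IEEE CDC*, 2021.

[11] J. Kim, Y. Ding, Y. Bi and J. Lavaei, "The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming," arXiv:2409.00655.

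[12] Abhijeet, M. N. G. Mohamed, A. Sharma and S. Chakravorty, "Convexity in optimal control problems," arXiv:2404.08621.

[13] C. I. Byrnes and H. Frankowska, "Unicité des solutions optimales et absence de chocs pour les équations d'Hamilton–Jacobi–Bellman et de Riccati," *C. R. Acad. Sci. Paris, Sér. I*, vol. 315, 1992.

[14] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Birkhäuser, 2004.

[15] V. Klee, "Convexity of Chebyshev sets," *Math. Ann.*, vol. 142, 1961.

[16] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.

[17] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, 1963.
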